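\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{definition}{Definition}
\newtheorem*{rem}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\D}{\mathcal{D}}
\title{Testing monotonicity and counting non-monotonicity segments without smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A vector in $\mathbb{R}^n$ with at most $k$ decreasing segments, and otherwise arbitrary, is observed in standard Gaussian noise. For all $1\le k\le n$, the squared Euclidean distance to the monotone cone needed for testing is shown to be of order $k\log^4(\e n/k)/\log^3 n$. One test attains this order for every $k$. If $k=n^{o(1)}$ and the segments have lengths at most $\ell$, the exact threshold is $2\kappa k\log(n\ell)$, where $\kappa\in(1.16,1.84)$ is defined by a Shannon capacity. For $k\to\infty$ with $k\le n^{1-\beta}$, $\beta>0$, we also find the exact threshold for estimating the number of segments with vanishing relative error. It is an energy of $2\kappa\log(n/k)$ in each peak and trough. Above it almost all segments can be located. Thus, in contrast with sparse vectors, counting is no easier than locating.
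\end{abstract}

\section{Introduction}

A basic model for monotonicity testing is
\begin{equation}\label{model}
Y_t=f_t+\xi_t,\qquad t=1,\ldots,n,
\end{equation}
where the $\xi_t$ are independent $\mathcal{N}(0,1)$. It is obtained from a function on $[0,1]$ observed in white noise of level $\sigma$ by integrating over $n$ equal cells and multiplying by $\sqrt n/\sigma$. Let $\D_0$ be the cone of non-decreasing vectors, and let $d(f)$ be the Euclidean distance from $f$ to $\D_0$. For a class $\mathcal F$, the problem is to test
\begin{align*}
&\textsl{the null hypothesis}\\
&\mathbf{H}_0:\ f\in\D_0\\
&\textsl{vs. the alternative}\\
&\mathbf{H}_1:\ f\in\mathcal F,\quad d^2(f)\ge R.
\end{align*}
We write $\mathcal R(\mathcal F,R)$ for the infimum, over all tests, of the sum of the two maximal error probabilities.

Much of the theory concerns smooth alternatives. The tests of Hall and Heckman \cite{HH}, D\"umbgen and Spokoiny \cite{DS}, Baraud, Huet, and Laurent \cite{BH}, and Chetverikov \cite{C} search over positions and bandwidths for a significant local decrease. Juditsky and Nemirovski \cite{JN} found the rates in integral norms over smoothness classes up to logarithmic factors. For the positive orthant, Blanchard, Carpentier, and Gutzeit \cite{BCG} placed the critical $R$ between the orders $n/\log^3n$ and $n$. Monotonicity of $k$-modal distributions is tested in total variation in \cite{DDS}.

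Golubev and Pouet \cite{GP} proposed to dispense with smoothness. They linked monotonicity testing to the detection of sparse vectors, and built tests that need no information on the sizes of the non-monotonicity segments. Their alternative has a single negative Haar coefficient. To first order, its critical squared signal/noise ratio is twice the entropy of its level and position.

The Haar coefficients do not settle the original problem, however. The fractional part of $2t$ is not monotone on $[0,1]$, yet it has no negative dyadic coefficient. A violation can also be spread over many levels. For a half-integer $\tau\in[n/4,3n/4]$, let
\[
f_t=-A\,{\rm sign}(t-\tau)\,|t-\tau|^{-1/2}\,\mathbf 1\{|t-\tau|\le\sqrt n\}.
\]
This vector has one decreasing segment and $d^2(f)\sim A^2\log n$, while its normalized Haar contrasts are $O(A)$ at every position and bandwidth.

We therefore take the segments themselves as the measure of sparsity. Write $f\in\D_{k,\ell}$ if, for some $k'\le k$, there are
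\[
1=q_0\le p_1<q_1<p_2<\cdots<p_{k'}<q_{k'}\le p_{k'+1}=n
\]
such that $q_i-p_i\le\ell$, the vector $f$ is non-increasing on every \emph{segment} $[p_i,q_i]$, and it is non-decreasing on every $[q_i,p_{i+1}]$. Put $\D_k=\D_{k,n}$ and $N(f)=\min\{k: f\in\D_k\}$. There are three results.
\begin{itemize}
\item For $\mathcal F=\D_k$ and all $1\le k\le n$, the critical $R$ has order $k\log^4(\e n/k)/\log^3n$ (Theorem \ref{th1}). For detecting a $k$-sparse vector the critical $R$ stops growing at $k=\sqrt n$ \cite{CCT}. Here there is no such elbow.
\item For $\mathcal F=\D_{k,\ell}$ and $k=n^{o(1)}$, the critical $R$ is $(2\kappa+o(1))k\log(n\ell)$, with a universal constant $\kappa>1$ (Theorem \ref{th2}).
\item For $k\to\infty$ and $k\le n^{1-\beta}$, the threshold for counting about $k$ segments is an energy of $2\kappa\log(n/k)$ in each peak and trough (Theorem \ref{th3}). By contrast, if a vector has $n^{1-\beta}$ non-zero entries with $\beta<1/2$, they can be counted even when their size tends slowly to zero \cite{J,CV}.
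\end{itemize}
The exact testing constant for polynomially large $k$, the counting threshold for $k=n^{1-o(1)}$, and a closed form for $\kappa$ are not obtained.

Several tools are borrowed. The moment matching in Theorem \ref{th1} follows \cite{JN,BCG}. The Chebyshev statistic in Lemma \ref{cheb} is due to Carpentier, Delattre, Roquain, and Verzelen \cite{CDRV}. Geometric partitions for monotone vectors go back to Birg\'e \cite{Bi}. Minimizing the number of modes over a confidence set is an idea of Donoho \cite{Do}, see also \cite{DK}. Lemma \ref{hide} uses the truncated second moment method for multiplicative chaos, as in Berestycki \cite{Be}. Multiplicative cascades appear as likelihood ratios in \cite{ACHZ}.

Below, $C$ denotes absolute constants, intervals are sets of integers, and the \emph{energy} of a vector is its squared norm.

\section{Adaptive multi-level testing}

\subsection{Bumps and templates}

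A \emph{bump} is a non-zero, non-negative, unimodal vector $v$. If $t$ is a chosen point of maximum, its \emph{peak}, then the \emph{flanks} of $v$ are $(v_t,v_{t+1},\ldots)$ and $(v_{t-1},v_{t-2},\ldots)$, cut at the ends of the support. A flank of length $a$ belongs to
\[
\mathcal M_a=\{v\in\mathbb R^a:\ v_1\ge\cdots\ge v_a\ge0\}.
\]

Let $f$ have segments $[p_i,q_i]$, $i\le k$. Put $I_i^+=[q_{i-1},q_i]$, $I_i^-=[p_i,p_{i+1}]$, and
\[
P_i(c)=\sum_{t\in I_i^+}(f_t-c)_+^2,\qquad Q_i(c)=\sum_{t\in I_i^-}(c-f_t)_+^2 .
\]
When positive, these are energies of bumps with peaks $p_i$ and $q_i$. For any $c_1\le\cdots\le c_k$,
\begin{equation}\label{clip}
d^2(f)\le\sum_{i=1}^k\bigl[P_i(c_i)+Q_i(c_i)\bigr].
\end{equation}
To see this, let $c_0=-\infty$ and $c_{k+1}=\infty$. Compare $f$ with the non-decreasing vector that equals $c_i$ on the $i$th segment and, between segments $i$ and $i+1$, equals $f$ clipped to $[c_i,c_{i+1}]$.

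Let $e_j$ be the indicator of $(2^{j-1},2^j]$, $j\ge0$, normalized to unit norm. For each $J$, fix a $1/2$-net of the non-negative unit vectors in the span of $e_0,\ldots,e_J$, consisting of at most $5^{J+1}$ such vectors. Place each net vector on every subinterval of $[1,n]$ with $2^J$ points, in both orientations. This gives at most $12n^4$ vectors. For each pair $\phi,\phi'$ of them such that the support of $\phi$ lies to the left of that of $\phi'$, take the unit vector proportional to
\[
\phi/\|\phi\|_1-\phi'/\|\phi'\|_1 .
\]
Call the set of these \emph{templates} $\mathcal U_n$. Then $|\mathcal U_n|\le144n^8$, and $\langle u,g\rangle\le0$ for $u\in\mathcal U_n$ and $g\in\D_0$.

\begin{lemma}\label{templ}
For every $f\in\mathbb R^n$, $n\ge2$, we have $d^2(f)\le48N(f)\max_{u\in\mathcal U_n}\langle u,f\rangle_+^2$.
\end{lemma}
\begin{proof}
Let $k=N(f)\ge1$ and $E=d^2(f)/(3k)$. Define $a_i,b_i$ by $P_i(a_i)=Q_i(b_i)=E$. If $a_i\le b_j$ for all $i\le j$, then \eqref{clip} with $c_i=\max_{j\le i}a_j$ gives $d^2(f)\le2kE$, which is false. So $c=a_i>b_j$ for some $i\le j$. The bumps $(f-c)_+$ on $I_i^+$ and $(c-f)_+$ on $I_j^-$ have energies at least $E$, and the first lies to the left of the second.

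Each has a flank $v$ of energy at least $E/2$. If its length is $a$ and $J=\lfloor\log_2a\rfloor$, then
\[
\sum_{l\le J}\langle e_l,v\rangle^2\ge\frac12\sum_{l\le J}2^lv_{2^l}^2\ge\frac12\|v\|^2 .
\]
Hence there are net vectors $\phi,\phi'$, supported in the two bumps, with $\langle\phi,f-c\rangle\ge\sqrt E/4$ and $\langle\phi',c-f\rangle\ge\sqrt E/4$. Their template $u$ has sum zero, so $\langle u,f\rangle=\langle u,f-c\rangle\ge\sqrt E/4$.
\end{proof}

\subsection{Passing to a coarser level}

Let $2\le w\le n/2$. Cut $[1,n]$ into $M=\lfloor n/w\rfloor$ consecutive blocks $B_i$ of length $w$, the last one absorbing the remainder. Let $m_i$ be the mean of $f$ over the first $w$ points of $B_i$. The \emph{coarsening} of $f$ is $\bar f=\sqrt w\,(m_1,\ldots,m_M)$. Coarsening preserves both the model \eqref{model} and $\mathbf H_0$. For $1\le i<M$ define the \emph{windows} $W_i=B_i\cup B_{i+1}$, and let
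\[
\delta_i=d(f|_{W_i}),\qquad \Delta_w(f)=\Bigl(\sum_i\delta_i^2\Bigr)^{1/2}.
\]

\begin{lemma}\label{two}
$d(f)\le7\Delta_w(f)+7d(\bar f)$.
\end{lemma}
\begin{proof}
Let $c_i$ be the value, at the last point of $B_i$, of the best non-decreasing fit to $f$ on $W_i$. The norms of $(f-c_i)_+$ on $B_i$ and of $(c_i-f)_+$ on $B_{i+1}$ are at most $\delta_i$. Therefore
\[
m_i-\delta_i/\sqrt w\le c_i\le m_{i+1}+\delta_i/\sqrt w.
\]
Let $\tilde m$ be the best non-decreasing fit to $m$, and let $\eta_i=\sqrt w|m_i-\tilde m_i|$, so that $\|\eta\|=d(\bar f)$. Let $c_i'$ be the point of $[\tilde m_i,\tilde m_{i+1}]$ nearest to $c_i$. The $c_i'$ are non-decreasing, and $\sqrt w|c_i-c_i'|\le\delta_i+\eta_i+\eta_{i+1}$.

Put $c_0'=-\infty$ and $c_M'=\infty$. On $B_i$, let $g$ be the best non-decreasing fit to $f|_{B_i}$, clipped to $[c_{i-1}',c_i']$. Then $g\in\D_0$. Clipping is a contraction, so with norms taken on $B_i$ and undefined terms set to zero,
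\begin{align*}
\|f-g\|&\le d(f|_{B_i})+\|(f-c_i')_+\|+\|(c_{i-1}'-f)_+\|\\
&\le(2+\sqrt2)(\delta_{i-1}+\delta_i)+\sqrt2(\eta_{i-1}+2\eta_i+\eta_{i+1}).
\end{align*}
It remains to take the Euclidean norm over $i$.
\end{proof}

\subsection{Aggregating weak violations}

Let $X_i\sim\mathcal N(x_i,1)$, $i\le M$, be independent, where $n^{0.9}\le M\le n$. Let $D=\lfloor10^{-3}\log n\rfloor$ and $\lambda=D^{-1/2}$, and let $T_D$ be the Chebyshev polynomial. Following \cite{CDRV}, define
\[
F(x)=T_D(2\e^{\lambda x}-1)=\sum_{j=0}^Da_j\e^{j\lambda x},\qquad
\hat F(X)=\sum_{j=0}^Da_j\e^{j\lambda X-j^2\lambda^2/2}.
\]

\begin{lemma}\label{cheb}
Reject if $\max_iX_i\ge2\sqrt{\log n}$ or $\sum_i\hat F(X_i)\ge2M$. For large $n$, this has probability at most $2n^{-0.7}$ if all $x_i\le0$. It has probability at least $1-n^{-1/2}$ if, for some $\Lambda\ge3$ and $a=\Lambda^2D^{-3/2}$,
\begin{equation}\label{many}
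\sum_ix_i^2\,\mathbf 1\{x_i\ge a\}\ge Ma^2\e^{-\Lambda}.
\end{equation}
\end{lemma}
\begin{proof}
If some $x_i>3\sqrt{\log n}$, the first rule rejects with probability at least $1-n^{-1/2}$. Otherwise
\[
[\E\hat F^2(X_i)]^{1/2}\le6^D\exp\bigl(D/2+3\sqrt{D\log n}\bigr)\le n^{0.1},
\]
because $\sum|a_j|=T_D(3)\le6^D$. Also $\E\hat F(X_i)=F(x_i)$. So $\sum\hat F(X_i)$ differs from $\sum F(x_i)$ by $M$ or more with probability at most $n^{-0.7}$. Since $|F(x)|\le1$ for $x\le0$, the first claim follows.

For $x\ge0$, the inequality $\cosh t\le\e^{t^2/2}$ gives
\[
F(x)=\cosh\bigl(2D\,{\rm arcosh}\,\e^{\lambda x/2}\bigr)\ge\cosh\bigl(2D^{3/4}\sqrt x\bigr).
\]
Thus $F(as^2)\ge\e^{2\Lambda s}/2\ge4\e^\Lambda s^4$ for $s\ge1$. As $F\ge-1$ everywhere, \eqref{many} implies $\sum F(x_i)\ge3M$.
\end{proof}

\subsection{A multi-level test}

For data $Y$ of dimension $m$, we use two elementary tests.
\begin{itemize}
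\item The \emph{scan} rejects if $\max_{u\in\mathcal U_m}\langle u,Y\rangle\ge5\sqrt{\log m}$.
\item The \emph{window test}, with block length $w\le m^{1/20}$, discards the last window and splits the others by the parity of $i$. For each parity and each $u\in\mathcal U_{2w}$, it applies Lemma \ref{cheb}, with $m$ in place of $n$, to $X_i=\langle u,Y|_{W_i}\rangle$.
\end{itemize}
For each power of two $w\in[2,n^{1/20}]$, form a chain $Y^{(0)}=Y,Y^{(1)},\ldots,Y^{(J)}$ of successive coarsenings. The first has block length $w$ and the others have block length $7^4$. Stop as soon as the dimension is at most $\sqrt n$. Apply the scan to every $Y^{(j)}$. For $j<J$, also apply the window test to $Y^{(j)}$ with the block length used to coarsen it. The \emph{multi-level test} rejects $\mathbf H_0$ if any of these tests rejects. It does not depend on $k$.

\begin{theorem}\label{th1}
Let $R_{n,k}=k\log^4(\e n/k)/\log^3n$.

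{\rm(i)} For every $\eta>0$ there is $c>0$ such that $\mathcal R(\D_k,cR_{n,k})\ge1-\eta$ for all large $n$ and all $1\le k\le n$.

{\rm(ii)} There is an absolute constant $C$ such that the error probabilities of the multi-level test tend to zero as $n\to\infty$, uniformly over $f\in\D_0$ and over all $1\le k\le n$ and $f\in\D_k$ with $d^2(f)\ge CR_{n,k}$.
\end{theorem}

\begin{rem}
The critical energy is of order $\log n$ for one segment, $\beta^4k\log n$ for $k=n^{1-\beta}$ segments, and $n/\log^3n$ for unrestricted $f$.
\end{rem}

\section{Bayes testing}

\subsection{The capacity of a flank}

Exact constants depend on how much information the shape of a flank can carry. Let
\[
\Gamma_a(E)=\max I(V;V+\xi).
\]
Here $I$ is the mutual information, $\xi\sim\mathcal N(0,{\rm Id}_a)$ is independent of $V$, and the maximum is over all laws of $V$ on the compact set $\{v\in\mathcal M_a:\|v\|^2\le E\}$. Clearly $\Gamma_a(E)$ is non-decreasing in $a$ and $E$.

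Write $\PP_\mu$ for the law of $V+\xi$ when $V\sim\mu$, and let $\mu_{a,E}$ be a maximizer. The redundancy-capacity theorem \cite{K} states that
\begin{equation}\label{red}
{\rm KL}(\PP_v\,\|\,\PP_{\mu_{a,E}})\le\Gamma_a(E)\quad\text{for all }v\in\mathcal M_a,\ \|v\|^2\le E.
\end{equation}
We also use the elementary identity
\begin{equation}\label{kl}
{\rm KL}(\PP_\mu\,\|\,\PP_0)=\tfrac12\E\|V\|^2-I(V;V+\xi).
\end{equation}

\begin{proposition}\label{cap}
The limit $\Gamma(x)=\lim_{a\to\infty}\Gamma_a(x\log a)/\log a$ exists locally uniformly in $x\ge0$ and is concave. The equation
\[
\kappa=1+2\Gamma(\kappa)
\]
has a unique solution, and $1.16<\kappa<1.84$.
\end{proposition}

\subsection{A Bayes test}

Let $\mathcal A$ be the set of integers $\lceil(1+1/\log n)^j\rceil$, $j\ge0$, not exceeding $n$. Let $\mathcal E=\{0,1,\ldots,\lceil10\log n\rceil\}$. A random flank is drawn from $\mu_{a,E}$, with $(a,E)$ uniform on $\mathcal A\times\mathcal E$. A random vector $u$ is then built from independent choices:
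\begin{itemize}
\item an integer $j\ge1$ is chosen with probability $2^{-j}$;
\item points $0=t_0<t_1<\cdots<t_j$ are chosen with independent gaps, a gap $s\in[1,n]$ having probability proportional to $1/s$;
\item for $1\le i\le j$, two random flanks with a common uniform random sign are placed on $t_i,t_i+1,\ldots$ and on $t_i-1,t_i-2,\ldots$
\end{itemize}
The vector $u$ is the sum of these signed flanks, restricted to $[1,n]$. Denote its law by $\Pi$, and define
\begin{gather*}
\mathcal B(y)=\int\exp\bigl(\langle u,y\rangle-\|u\|^2/2\bigr)\,\Pi(du),\\
\mathcal C=\{g\in\mathbb R^n:\ \mathcal B(Y-g)\le1/\alpha\},\qquad\hat N=\min_{g\in\mathcal C}N(g).
\end{gather*}
Since $\E\mathcal B(\xi)=1$, the Markov inequality gives, for all $n\geq 2$ and all $f$,
\begin{equation}\label{level}
\PP_f\{\hat N\le N(f)\}\ge\PP_f\{f\in\mathcal C\}\ge1-\alpha.
\end{equation}
The \emph{Bayes test} rejects $\mathbf H_0$ if $\hat N\ge1$. It has level $\alpha$ and depends on neither $k$ nor $\ell$. From now on $\alpha\in(0,1)$ may depend on $n$, provided that $\log(1/\alpha)=o(\log n)$.

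\begin{theorem}\label{th2}
Let $n\to\infty$, $\log k=o(\log n)$, and $1\le\ell=\ell_n\le n$. Fix $\epsilon\in(0,1)$.

{\rm(i)} $\mathcal R\bigl(\D_{k,\ell},(2\kappa-\epsilon)k\log(n\ell)\bigr)\to1$.

{\rm(ii)} The type II error probability of the Bayes test tends to zero uniformly over $f\in\D_{k,\ell}$ with $d^2(f)\ge(2\kappa+\epsilon)k\log(n\ell)$.
\end{theorem}

\begin{rem}
To first order, $\log(n\ell)$ is the entropy of the position and length of a segment. So the rule ``twice the entropy'' of \cite{GP} must be multiplied by $\kappa$ when the shape is unknown, even for a single downward jump ($k=\ell=1$).
\end{rem}

\section{Counting the segments}

An arbitrarily small perturbation can create new segments. Hence $N(f)$ can be estimated only if the segments have some minimal strength.

\begin{definition}
A vector $f$ is \emph{$E$-prominent} if there are disjoint intervals $I_1,\ldots,I_{2N(f)}$, ordered from left to right, and levels $c_1\ge c_2\le c_3\ge\cdots\ge c_{2N(f)}$ such that, for each $i$, the restriction of $(-1)^{i-1}(f-c_i)$ to $I_i$ is a bump of energy at least $E$. With such a choice fixed, a vector $g$ \emph{finds} the $i$th extremum if $(-1)^{i-1}(g_t-c_i)>0$ for some $t\in I_i$.
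\end{definition}

Let $\mathcal P_k(E)$ be the class of $E$-prominent vectors with $k/2\le N(f)\le k$.

\begin{theorem}\label{th3}
Fix $\beta,\epsilon\in(0,1)$, and let $k\to\infty$ with $k\le n^{1-\beta}$.

{\rm(i)} If $E=(2\kappa-\epsilon)\log(n/k)$, there is $\eta=\eta(\beta,\epsilon)>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{\tilde N}\ \sup_{f\in\mathcal P_k(E)}\PP_f\bigl\{|\tilde N/N(f)-1|>\eta\bigr\}\ge\frac12,
\]
where the infimum is over all estimators.

{\rm(ii)} If $E=(2\kappa+\epsilon)\log(n/k)$ and $\alpha\to0$, then $\hat N/N(f)\to1$ in probability. Moreover, for each $\eta>0$, with probability tending to one every $g\in\mathcal C$ finds all but at most $\eta k$ extrema. Both statements hold uniformly over $\mathcal P_k(E)$.
\end{theorem}

\begin{rem}
The number of non-zero entries of a vector is additive, so errors on individual entries can be averaged out. The number of segments is not additive: a plateau carrying $j$ bumps has $\max(j,1)$ segments. This drives the proof of {\rm(i)}. For $k=n^{1-\beta}$ and small $\beta$, detection needs an energy of order $\beta^4\log n$ per segment, whereas counting needs order $\beta\log n$.
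\end{rem}

\section{Appendix}

Throughout, TV is the total variation distance, with values in $[0,1]$.

\subsection{Proof of Theorem \ref{th1}}

\textbf{I. A lower bound.} For $i\le n'=\lfloor n/2\rfloor$ put
\[
f_{2i-1}=iA-\theta_i/\sqrt2,\qquad f_{2i}=iA+\theta_i/\sqrt2,
\]
and let $f_n=nA$ if $n$ is odd. The $\theta_i$ will be bounded, and $A$ is a fixed number exceeding twice the bound. Then $N(f)=\#\{i:\theta_i<0\}$ and $d^2(f)\ge\sum(-\theta_i)_+^2$. The data reduce to independent $\mathcal N(\theta_i,1)$ variables.

Let $L=\log(\e n/k)$, $D=\lceil2\log n\rceil$, $b=(D/\e^3)^{1/2}$, and $a=bL^2/(2D)^2\le b$. Lagrange interpolation at the $D+1$ Chebyshev extremal points $z_j$ of the real interval $[0,b]$ gives a signed measure $\nu=\delta_{-a}-\sum\lambda_j\delta_{z_j}$ that annihilates all polynomials of degree at most $D$. Here
\[
\sum|\lambda_j|=T_D(1+2a/b)\le\exp\bigl(2D\sqrt{a/b}\bigr)=\e^L.
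\]
So $\nu^+$ and $\nu^-$ have the same mass, at most $\e^L$. Complete $\e^{-L}\nu^+$ and $\e^{-L}\nu^-$ to probability measures $\pi_1$ and $\pi_0$ by equal atoms at zero. Their first $D$ moments agree. The Hermite expansion and the Cauchy--Schwarz inequality give
\[
{\rm TV}(\PP_{\pi_0},\PP_{\pi_1})\le\Bigl(\sum_{j>D}b^{2j}/j!\Bigr)^{1/2}\le\e^{-D}\le n^{-2}.
\]

Draw the $\theta_i$ independently from $\pi_0$, or independently from $\pi_1$. The two laws of the data are within $1/n$ in TV. In the first case $f\in\D_0$. In the second, $N(f)$ is binomial with parameters $n'$ and $k/(\e n)$. It lies in $[k/12,k]$ with probability at least $1-C/k$, and then $d^2(f)\ge ka^2/12\ge cR_{n,k}$. This proves (i) for $k\ge k_0(\eta)$.

For $k<k_0$, compare $\theta=0$ with the vector that has one entry $-\sqrt{(\log n)/2}$ at a uniform position. The $\chi^2$-divergence is at most $\sqrt n/n'\to0$, and $d^2(f)\ge(\log n)/2\ge c(\eta)R_{n,k}$.

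\medskip\noindent
\textbf{II. An upper bound.} There are $O(\log^2n)$ scans and window tests, each in a dimension $m\ge\sqrt n/C$. A scan has level at most $144m^{8-25/2}$, and a window test has level at most $Cm^{0.4-0.7}$. So the type I error probability tends to zero.

Let $h$ be the mean of one of the vectors $Y^{(j)}$, and $m$ its dimension. The type II error probability is at most $m^{-1/2}$ in either of two cases:
\begin{itemize}
\item $\langle u,h\rangle\ge6\sqrt{\log m}$ for some $u\in\mathcal U_m$;
\item \eqref{many} holds for a component of the window test, with $\Lambda=\log[144(2w)^9]$, where $w$ is its block length.
\end{itemize}
Suppose that neither case occurs for any $h$. It suffices to deduce $d^2(f)\le CR_{n,k}$.

The set $\mathcal U_m$ contains the templates of every subinterval $W$. So Lemma \ref{templ} gives
\begin{equation}\label{scan}
d^2(h|_W)\le CN(h|_W)\log m.
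\end{equation}
If $k\le4n^{19/20}$, then $k\log n\le CR_{n,k}$, and \eqref{scan} with $h=f$ finishes the proof.

Now let $k>4n^{19/20}$. Consider a window test, and put
\[
s_i=N(h|_{W_i}),\qquad x_i=\max_{u\in\mathcal U_{2w}}\langle u,h|_{W_i}\rangle_+
\]
for all windows but the last. Then $s_i\le2w$. Also $\sum s_i\le2N(h)+m/w$, because at most one segment meeting $W_i$ starts outside it. The failure of \eqref{many} for all $u$ and both parities gives
\[
\sum_ix_i^2\,\mathbf 1\{x_i\ge a\}\le|\mathcal U_{2w}|\frac mwa^2\e^{-\Lambda}\le\frac{ma^2}{2w^2},
\]
where $a^2\le C\log^4w/\log^3m$. Hence $\sum s_ix_i^2\le2[N(h)+m/w]a^2$. By \eqref{scan}, the last window contributes at most $Cw\log m$ to $\Delta_w^2(h)$, which is negligible as $w\le m^{1/20}$. Lemma \ref{templ} therefore yields
\begin{equation}\label{local}
\Delta_w^2(h)\le C\Bigl[N(h)+\frac mw\Bigr]\frac{\log^4w}{\log^3m}.
\end{equation}

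Take the chain with $w\in[2n/k,4n/k)$. Let $f^{(j)}$ be its means and $n_j$ their dimensions, so that $n_j\le k7^{4(1-j)}$ for $j\ge1$. By \eqref{local} and \eqref{scan},
\[
\Delta_w^2(f)\le CR_{n,k},\qquad\Delta_{7^4}^2(f^{(j)})\le\frac{Cn_j}{\log^3n},\qquad d^2(f^{(J)})\le Cn_J\log n,
\]
where $1\le j<J$. Iterating Lemma \ref{two}, we get
\[
d(f)\le C\sqrt{R_{n,k}}+C\sqrt{k/\log^3n}\sum_{j\ge1}7^{-j}+C7^J\sqrt{n_J\log n}.
\]
Since $7^{J-1}\le(k/n_J)^{1/4}$ and $n_J\le\sqrt n$, the last term is at most $Cn^{3/8}\sqrt{\log n}=o(\sqrt{R_{n,k}})$. \qed

\subsection{Proof of Proposition \ref{cap}}

\textbf{Concatenation.} Given $a$, let $G=\lceil\log^2a\rceil$ and $K=aG+1$. Call $V\in\mathcal M_a$ \emph{admissible} if $V_a\ge a^{-1/2}$ and $V_1\le\sqrt G$. Given admissible $V^0,\ldots,V^{J-1}$, cut the $j$th \emph{ring} $[K^j,K^{j+1})$ into $a$ cells of length $GK^j$, and put the value $V_i^j/\sqrt{GK^j}$ on its $i$th cell. The values on ring $j$ lie between $K^{-(j+1)/2}$ and $K^{-j/2}$. So the result belongs to $\mathcal M_{K^J-1}$. The map is a linear isometry.

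\medskip\noindent
\textbf{The limit.} Fix $x>0$, $\gamma<1$, and a large $a$. If $V'\sim\mu_{a,x\log a}$, then $V'+a^{-1/2}(1,\ldots,1)$ is admissible, and its energy is at most $(\sqrt{x\log a}+1)^2$. Concatenate $J=\lfloor\gamma\log b/\log K\rfloor$ independent copies. The resulting flank has length at most $b$, energy at most $x\log b$, and mutual information $J\Gamma_a(x\log a)$. Thus
\[
\liminf_{b\to\infty}\frac{\Gamma_b(x\log b)}{\log b}\ge\gamma\frac{\Gamma_a(x\log a)}{\log K}.
\]
Since $\log K\sim\log a$, taking the upper limit in $a$ and letting $\gamma\to1$ shows that $\Gamma(x)$ exists. Using $x_1$ on a fraction $t$ of the rings and $x_2$ on the others gives, in the same way,
\[
\Gamma(tx_1+(1-t)x_2)\ge t\Gamma(x_1)+(1-t)\Gamma(x_2).
\]
By \eqref{kl}, $0\le\Gamma(x)\le x/2$, so $\Gamma$ is continuous on $[0,\infty)$. By monotonicity in $x$, the convergence is locally uniform.

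The function $\psi(x)=x-2\Gamma(x)$ is convex, non-negative, and vanishes at zero. Hence it takes the value $1$ at most once, and is smaller than $1$ before that point.

\medskip\noindent
\textbf{An upper bound on $\kappa$.} Let $P$ be the projection onto $\mathcal M_a$, and let $\nu(y)$ be the dimension of the smallest face containing $Py$. Put $T(y)=\frac38[\|Py\|^2-\nu(y)]$. The divergence of $P$ equals $\nu$ almost everywhere \cite{MW}, and $\|Py\|^2=\langle y,Py\rangle$. So for $v\in\mathcal M_a$, Stein's identity gives
\[
\E_vT=\tfrac38\E_v\langle v,PY\rangle\ge\tfrac38\E_v\langle v,Y\rangle=\tfrac38\|v\|^2.
\]
Under $\PP_0$ and given $\nu=j$, the variable $\|PY\|^2$ is $\chi_j^2$, as for every polyhedral cone \cite{MT}. Moreover, $\nu$ is distributed as a sum of independent Bernoulli variables with means $1/(2i)$, $i\le a$ \cite[Theorem 4.2]{KVZ}. With $s=2\e^{-3/8}$, it follows that
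\[
\E_0\e^T=\E_0s^\nu\le(\e a)^{(s-1)/2}.
\]
The inequality ${\rm KL}(\PP_\mu\|\PP_0)\ge\E_\mu T-\log\E_0\e^T$ and \eqref{kl} now give $\Gamma(x)\le x/8+(s-1)/2$. Thus $\kappa$ exists, and $\kappa\le4s/3<1.84$.

\medskip\noindent
\textbf{A lower bound on $\kappa$.} Let $u_j=8^{-j}\mathbf 1_{[1,64^j]}$, $1\le j\le J$. The Gram matrix $(8^{-|i-j|})$ of these vectors has determinant $(63/64)^{J-1}$. Put $V=2\sum|\zeta_j|u_j$, with independent standard normal $\zeta_j$. As $J\to\infty$, in probability,
\[
\|V\|^2/J\to4\bigl(1+4/(7\pi)\bigr)<1.14\log64.
\]
Condition on the event $\|V\|^2\le1.14J\log64$, whose probability tends to one. The density of $(2|\zeta_j|)_j$ is $(2\pi)^{-J/2}\e^{-\|\zeta\|^2/2}$. So the conditional differential entropy of $V$ in the span of the $u_j$ is at least $\frac J2\log(2\pi\e\cdot63/64)-o(J)$. The entropy power inequality gives
\[
2\Gamma(1.14)\ge\frac{\log(127/64)}{\log64}>0.16.
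\]
Hence $\psi(1.16)<1$. \qed

\subsection{Two auxiliary lemmas}

\begin{lemma}\label{hide}
For every $0<x<\kappa$ there is $\delta>0$ such that, for all large $w$, there is a random bump in $\mathbb R^w$ with the following properties. Its energy is at least $2x\log w$, its support has at most $w^{1-\delta}$ points, and its law $\lambda_w$ satisfies ${\rm TV}(\PP_{\lambda_w},\PP_0)\le w^{-\delta}$.

The bump is non-decreasing up to a random point $\tau$ and non-increasing from $\tau+1$ on. The same TV bound holds if the signs of its entries after $\tau$ are reversed.
\end{lemma}
\begin{proof}
Take $x<x'<\kappa$ and $V'\sim\mu_{a,x'\log a}$. Let $V=V'+t(1,\ldots,1)$, with the least $t\ge a^{-1/2}$ such that $\E\|V\|^2\ge x'\log a$. For large $a$ the vector $V$ is admissible, and $\E\|V\|^2\sim x'\log a$. Let $q$ be the density of the law of $V+\xi$ with respect to that of $\xi$. By \eqref{kl},
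\[
2\E\log q(V+\xi)=(\psi(x')+o(1))\log K.
\]
Since $\psi(x')<1$, we can fix $a$ and $\gamma<1$ such that $K>3$ and
\[
2\E\log q(V+\xi)\le\log K,\qquad\gamma\E\|V\|^2>x\log K.
\]

Let $J=\lfloor\gamma\log w/\log K\rfloor$, and let $\tau$ be uniform on the integers of $[w/4,3w/4]$. Concatenate $J$ independent copies of $V$ on $\tau+1,\tau+2,\ldots$, and $J$ further copies on $\tau,\tau-1,\ldots$ The support has at most $2w^\gamma$ points.

Given $\tau$, the likelihood ratio is $L_\tau=\prod_{j<J}q_{\tau,j}$. Here $q_{\tau,j}$ is the product of the values of $q$ at the normalized cell sums of $Y$ on the left and right $j$th rings. Under $\PP_0$ these factors have mean one and depend on disjoint sets of coordinates. Put $\eta=(1-\gamma)/4$, and let $G_\tau$ be the event
\[
q_{\tau,j}\le w^\eta\quad\text{and}\quad\prod_{j\le i<J}q_{\tau,i}\le w^{\gamma+\eta}K^{-j}\qquad\text{for all }0\le j<J.
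\]
Under $L_\tau\,d\PP_0$, the variables $\log q_{\tau,j}$ are i.i.d., have mean at most $\log K$, and have all exponential moments. Since $K^J\le w^\gamma$, the Chernoff bound gives $\E_0L_\tau\mathbf 1_{G_\tau^c}\le w^{-\delta_1}$ for some $\delta_1>0$.

Let $\tilde L_\tau=L_\tau\mathbf 1_{G_\tau}$ and $s=|\tau-\tau'|$. If $s\ge2K^J$, then $\tilde L_\tau$ and $\tilde L_{\tau'}$ are independent under $\PP_0$. Otherwise let $j$ be the largest integer with $2K^j\le s$, or $j=0$ if $s\le1$. Then
\[
\tilde L_{\tau'}\le w^{\gamma+\eta}K^{-j}\prod_{i<j}q_{\tau',i}.
\]
The last product involves only coordinates whose position in the flank of $\tau$ lies between $s/2$ and $3s/2$. These enter at most two factors $q_{\tau,i}$, each at most $w^\eta$ on $G_\tau$. All remaining factors are independent with mean one. Consequently,
\[
\E_0\tilde L_\tau\tilde L_{\tau'}\le w^{\gamma+3\eta}K^{-j}\le\frac{2Kw^{1-\eta}}{\max(s,1)}.
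\]
The average of the $\tilde L_\tau$ thus has variance $O(w^{-\eta}\log w)$. So the average $L$ of the $L_\tau$ satisfies
\[
\E_0|L-1|\le2w^{-\delta_1}+O\bigl(w^{-\eta/2}\sqrt{\log w}\bigr).
\]
Reversing the signs of the right cell sums changes none of these estimates.

Finally, the energy is a sum of $2J$ bounded i.i.d. variables. By the choice of $\gamma$ and Hoeffding's inequality, it is at least $2x\log w$ with probability at least $1-w^{-\delta_2}$, for some $\delta_2>0$. Condition on this event and take $\delta$ small enough.
\end{proof}

\begin{lemma}\label{excl}
For every $\epsilon>0$ there is $\delta>0$ such that the following holds for large $n$. Let $v_1,\ldots,v_j$ be bumps with disjoint supports, energies at most $10\log n$, and peaks $t_1<\cdots<t_j$. Let $t_0=0$, and let $a_1,\ldots,a_{2j}$ be the flank lengths, an empty flank counting as $1$. Suppose that, for some $H$,
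\[
\sum_i\log(t_i-t_{i-1})\le H,\quad\sum_l\log a_l\le2H,\quad\sum_i\|v_i\|^2\ge2\kappa H+\epsilon j\log n.
\]
Fix $f$ and signs $s_1,\ldots,s_j$. With $\PP_f$-probability at least $1-n^{-\delta j}$, there is no $g\in\mathcal C$ such that $s_i(f-g)\ge v_i$ on the support of $v_i$ for all $i$.
\end{lemma}
\begin{proof}
By convexity, $\psi(x)\ge1+\theta(x-\kappa)$ for some $\theta$ and all $x\ge0$. Taking $x=0$ shows that $\theta\kappa\ge1$. Uniformly in $1\le a\le n$ and $E\in\mathcal E$,
\begin{equation}\label{tan}
E-2\Gamma_a(E)\ge\theta E-(\theta\kappa-1)\log a-o(\log n).
\end{equation}
Indeed, for $a\ge n^\eta$ this follows from Proposition \ref{cap}. For smaller $a$, the bound $\Gamma_a\le\Gamma_{\lceil n^\eta\rceil}$ costs $O(\eta\log n)$, and $\eta>0$ is arbitrary.

Shorten each flank to the largest length $a_l'\le a_l$ in $\mathcal A$. As a flank is non-increasing, this removes at most a fraction $1/\log n$ of its energy. Let $E_l$ be the remaining energy, rounded up. Under $\Pi$, the parameters $j,t_i,s_i,a_l',E_l$ have probability at least $\exp(-H-Cj\log\log n)$.

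Let $T_l=\log(d\PP_{\mu_{a_l',E_l}}/d\PP_0)$. Its gradient is a posterior mean, so $T_l$ is non-decreasing in each coordinate and $\sqrt{E_l}$-Lipschitz. The supports are disjoint. Hence, simultaneously for all $g$ satisfying the stated inequalities,
\[
\log\mathcal B(Y-g)\ge Z-H-Cj\log\log n,
\]
where $Z$ is the sum of the $T_l$ evaluated at the restrictions of $v_i+s_i\xi$ to the shortened flanks.

By \eqref{red}, the $l$th term of $Z$ has mean at least $(E_l-1)/2-\Gamma_{a_l'}(E_l)$. Summing \eqref{tan}, we obtain
\[
\E Z\ge H+(\theta\epsilon/2-o(1))\,j\log n.
\]
As a function of $\xi$, $Z$ is $\sqrt{11j\log n}$-Lipschitz. By Gaussian concentration, $Z\ge\E Z-\theta\epsilon j(\log n)/4$ with probability at least $1-n^{-\delta j}$, where $\delta=\theta^2\epsilon^2/352$. On this event $\mathcal B(Y-g)>1/\alpha$ for all such $g$.
\end{proof}

\subsection{Proof of Theorem \ref{th2}}

\textbf{I. A lower bound.} Fix $x<\kappa$ and a small $\eta>0$. Put
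\[
b=\min\bigl(\lceil\ell/2\rceil,\lfloor n^{1-2\eta}\rfloor\bigr),\qquad w=\lfloor n^{1-\eta}/b\rfloor\ge\lfloor n^\eta\rfloor.
\]
Take $k$ disjoint intervals of length $\lfloor n/k\rfloor$. In the middle of each, mark $w$ consecutive units of length $b$, and do the following independently.

First, draw the sign-reversed vector of Lemma \ref{hide} in $\mathbb R^w$, and put its $i$th entry, divided by $\sqrt b$, on the $i$th unit. Second, if $b\ge n^\eta$, add a bump with law $\lambda_b$ on unit $\tau$ and subtract an independent one on unit $\tau+1$. Put $f=0$ outside the units.

Each interval contains one segment, of length at most $2b-1\le\ell$. So $f\in\D_{k,\ell}$. Apply Lemma \ref{hide} to the second step conditionally on the first, and then to the first step. The law of the data is within $3k\lfloor n^\eta\rfloor^{-\delta}\to0$ of $\PP_0$ in TV.

The two steps contribute with equal signs. So in each interval the energy of $f$ is at least
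\[
2x\log(wb^2n^{-2\eta})\ge2x\log(n^{1-5\eta}\ell/4).
\]
Let $g$ be non-decreasing on one interval, and let $A$ be the maximum of $|g|$ on its units. Then $|g|\ge A$ on one whole side of the units. That side has at least $n/(3k)$ points, and $f=0$ there. Hence, on this interval,
\[
\|f-g\|\ge\max\bigl(\|f\|-An^{(1-\eta)/2},\ A\sqrt{n/(3k)}\bigr)\ge(1-o(1))\|f\|.
\]
Sum the squares over the intervals, and choose $x$ close to $\kappa$ and $\eta$ small. This proves (i).

\medskip\noindent
\textbf{II. An upper bound.} Suppose that $\mathcal C$ contains some $g\in\D_0$. Put
\[
x_i=\max_{s\in I_i^+}\min(f_s,g_s),\qquad y_i=\min_{t\in I_i^-}\max(f_t,g_t).
\]
Let $i\le j$, $s\in I_i^+$, and $t\in I_j^-$. Either $s\le t$, and then $g_s\le g_t$, or $p_i\le t<s\le q_i$, and then $f_s\le f_t$. Therefore $x_i\le y_j$. The levels $c_i=\max_{j\le i}x_j$ are non-decreasing and satisfy $x_i\le c_i\le y_i$. Thus
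\[
g\le c_i\ \text{on}\ I_i^+\cap\{f>c_i\},\qquad g\ge c_i\ \text{on}\ I_i^-\cap\{f<c_i\}.
\]

Let $R=\lfloor(2\kappa+\epsilon)\log(n\ell)\rfloor-2\le10\log n$. By \eqref{clip}, $P_i(c_i)+Q_i(c_i)\ge R+2$ for some $i$. So there are an integer $r\in[0,R]$ and levels $c'\ge c_i\ge c''$ with $P_i(c')=r$ and $Q_i(c'')=R-r$. The vectors
\[
v=(f-c')_+\ \text{on}\ I_i^+,\qquad v'=(c''-f)_+\ \text{on}\ I_i^-
\]
depend only on $(f,i,r)$ and have disjoint supports. On these supports, $f-g\ge v$ and $g-f\ge v'$, respectively.

The peaks $p_i,q_i$ are at most $\ell$ apart, and the two inner flanks have lengths at most $\ell+1$. Drop $v$ or $v'$ if it vanishes. Lemma \ref{excl} then applies with $j\le2$, $H=\log[n(\ell+1)]$, and $\epsilon/3$ in place of $\epsilon$. A union bound over the pairs $(i,r)$ with disjoint supports bounds the type II error probability by $k(R+1)n^{-\delta}\to0$. \qed

\subsection{Proof of Theorem \ref{th3}}

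\textbf{I. A lower bound.} Fix $x\in(\kappa-\epsilon/2,\kappa)$, take $\delta$ from Lemma \ref{hide}, and fix an integer $m\ge\max(4,2/(\beta\delta))$. Put
\[
r=\lfloor3k/(2m)\rfloor,\qquad w=\bigl\lfloor n/[(2m+2)r]\bigr\rfloor\ge n/(5k),\qquad z=\sqrt{E/w}.
\]
Take $r$ consecutive cells, each made of $2m+2$ slots of length $w$, and put $f=0$ after them. In a cell, let $f=2z$ on the first $2m+1$ slots and $f=0$ on the last one. Given a set $S\subseteq\{1,\ldots,m\}$, add independent bumps with law $\lambda_w$ on the slots $2i$, $i\in S$. The cell then contributes exactly $\max(|S|,1)$ to $N(f)$.

Every such $f$ is $E$-prominent for large $n$, with the following choices.
\begin{itemize}
\item For an added bump $v$, use the level $3z$ on $\{v>z\}$. Indeed, $\|(v-z)_+\|\ge\sqrt{2x\log w}-\sqrt Ew^{-\delta/2}\ge\sqrt E$.
\item Between consecutive bumps of a cell, use the level $3z$ on a flat slot.
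\item If $S$ is empty, use the level $z$ on the first slot.
\item On the last slot, use the level $z$.
\end{itemize}
In the last three cases the energy is $wz^2=E$.

Under the first prior, $S$ is uniform among the sets of even size. Under the second, it is uniform among the sets of odd size. The cells are independent. On the $m$ random slots of a cell, after subtracting $2z$, the difference of the two laws of the data is the signed measure
\[
2^{1-m}(\PP_0-\PP_{\lambda_w})^{\otimes m}.
\]
So the TV distance is at most $w^{-\delta m}$ for one cell, and at most $rw^{-\delta m}=O(1/n)$ for all the data.

Under both priors $\E|S|=m/2$. The empty set has probability $2^{1-m}$ under the first and zero under the second. By the law of large numbers, $N(f)/k$ tends in probability to
\[
\frac34+\frac{3}{m2^m}\qquad\text{and}\qquad\frac34,
\]
respectively. Both limits lie in $(1/2,1)$, so $f\in\mathcal P_k(E)$ with probability tending to one. For small $\eta$, an estimate with relative error at most $\eta$ identifies the prior, outside an event of vanishing probability. Any rule for identifying the prior has error probabilities with sum at least $1-o(1)$. This proves (i).

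\medskip\noindent
\textbf{II. An upper bound.} Fix $\eta\in(0,1)$ and let $j=\lceil\eta k\rceil$. Scale down the bumps in the definition of prominence to obtain bumps $v_i$ of energy exactly $E\le10\log n$. If $g$ does not find the $i$th extremum, then $(-1)^{i-1}(f-g)\ge v_i$ on $I_i$.

For any $j$ of these bumps, the gaps between peaks have sum at most $n$, and so do the lengths of the supports. By Jensen's inequality, the first two conditions of Lemma \ref{excl} hold with $H=j\log(n/j)$. For large $n$,
\[
jE-2\kappa H\ge j\bigl[\epsilon\log(n/k)-2\kappa\log(1/\eta)\bigr]\ge\tfrac12\epsilon\beta j\log n,
\]
so the third condition holds as well. There are at most $\binom{2k}j\le(2\e/\eta)^j$ choices of $j$ bumps. Hence, with probability at least $1-(2\e n^{-\delta}/\eta)^j\to1$, every $g\in\mathcal C$ misses at most $j-1\le\eta k$ extrema.

If $g$ finds the extrema $2i-1$, $2i$, and $2i+1$, it has a strict decrease followed by a strict increase. For $i=N(f)$ only the first two are required. The decreases belonging to different such $i$ lie in different segments of $g$, and each missed extremum affects at most two values of $i$. Therefore
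\[
\hat N\ge N(f)-2\eta k\ge(1-4\eta)N(f).
\]
Together with \eqref{level}, this proves (ii). \qed

\end{document}
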